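# ISCHIA: Cross-sectional Data Determine Fitness Landscapes and Tumor Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, when progression is driven by selection, the genotypes seen at diagnosis determine the law of a tumor's entire history. The determination is stable, with a constant free of the number of genes, and it can be carried out by convex optimization.

**Motivation:** Progression algorithms such as CAPRI aim to read selective advantage and temporal order from one genotype per patient. For general transition rates this is impossible, even with two genes and unlimited data. We ask whether it becomes possible once the rates are required to come from selection.

**Results:** We work in the origin–fixation model of population genetics, with known neutral mutation rates, the customary exponential time of diagnosis, and arbitrary epistasis. Every positive distribution of genotypes is produced by exactly one fitness landscape. Our main theorem reverses the data-processing inequality: the squared Hellinger distance between two laws of complete histories is at most $\frac52\kappa(1+\Lambda)$ times that between their genotype distributions. Here $\Lambda$ bounds the rate of substitution relative to the rate of diagnosis, and $\kappa$ measures how far the fixation function is from an exponential. The order $\kappa(1+\Lambda)$ is optimal. Finally, a polynomial-time algorithm learns the law of histories for any landscape made of Boolean patterns of bounded arity and bounded total weight, from a number of patients logarithmic in the number of genes.

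## 1 Introduction

A tumor is usually sequenced once. From a cohort of such *snapshots* we would like to learn what happened before any of them was taken: which alterations made which others advantageous, and in what order and at what pace they were acquired.

Ramazzotti et al. [1] framed this task in evolutionary terms. The edges returned by their CAPRI algorithm are *selectivity relations*, meant to record that one alteration favors a later one. An edge is tested with two conditions adapted from Suppes [2]: the earlier event must be the more frequent, and it must raise the probability of the later one. CAPRI's guarantees concern the recovery of a graphical model that generated the data. They leave open the premise of the approach, which is that snapshots contain selective advantage and temporal order in the first place.

For general progression models the premise is false. With $n$ irreversible events there are $n2^{n-1}$ transition rates and only $2^n-1$ free genotype frequencies. Already for two events, the same data are compatible with almost all double mutants having acquired $a$ first, and with almost all having acquired $b$ first.

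We take "selectivity" literally and require the rates to derive from a fitness landscape $F$. This leaves $2^n-1$ unknowns. A matching count gives neither uniqueness nor stability, but both turn out to hold. Write $p_F$ for the law of a snapshot, $\mathbf P_F$ for the law of a complete timed history, and $H$ for the Hellinger distance. Our main result is

$$H^2(p_F,p_{F'})\;\le\;H^2(\mathbf P_F,\mathbf P_{F'})\;\le\;\tfrac52\,\kappa\,(1+\Lambda)\,H^2(p_F,p_{F'}).\tag{1}$$

The left inequality is ordinary data processing. The right one says that discarding everything except the last state loses only a bounded factor of information. It needs no sparsity, acyclicity, generic parameter values or auxiliary events, and the size of the state space does not appear in it.

Section 2 describes the model. Section 3 presents the algorithm, which we call ISCHIA (*Inference of Selection and Cancer HIstories Algorithm*), together with the guarantees. Section 4 draws consequences for study design and for Suppes' conditions. Formal statements and proofs are in the appendices.

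### 1.1 State of the Art

One family of methods encodes hard restrictions on the order of events. It includes timed conjunctive Bayesian networks [3, 4], CAPRI [1] and its timed successor PMCE [5]. A second family fits interacting rates, most notably Mutual Hazard Networks [6], whose exact likelihood takes exponential time to evaluate. Gotovos et al. [7] showed that these networks can be underspecified by cross-sectional data, and that many additional independent events help by revealing the time of observation.

The link with fitness has been studied in several ways. Diaz-Uriarte [8] found a many-to-many relation between landscapes and fitted graphs; see [9] for a critical survey. Misra et al. [10] estimate evolutionary probabilities of genotypes with a Bayesian network. Alfaro-Murillo and Townsend [11] estimate a selection coefficient for each transition, using neutral mutation rates. For a reversible process *at equilibrium*, genotype frequencies are a Boltzmann transform of fitness [12]. Tumor progression is neither reversible nor at equilibrium.

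The closest mathematical precedents come from single-cell biology. There, a gradient drift is known to be identifiable from a steady state with known sources and sinks [13], or from dated marginals of a diffusion [14, 15, 16]. Our uniqueness theorem follows the same principle, and its proof is the convex duality of monotone electrical networks [17]. Our loss is a relative of score matching [18] and action matching [19]. The exponential test functions used to prove (1) go back to Donsker and Varadhan [20]. To our knowledge, inequality (1), the one-to-one correspondence between landscapes and tumor snapshots, and the learning guarantees are new.

## 2 Approach

**Selection on a landscape.** Genotypes are the vertices of a finite directed *mutation graph*. The main example is $\{0,1\}^n$, with edges that add one event, but back mutations and multi-allelic loci are allowed. A *landscape* $F$ assigns a scaled log-fitness to every genotype.

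Along an edge $e=(x,y)$, mutants arise at the neutral rate $\mu_e$. Their chance of taking over depends on the selection coefficient $\Delta_eF=F(y)-F(x)$. The rate of substitution is therefore

$$\lambda_e=\mu_e\,\varphi(\Delta_eF).\tag{2}$$

This is the origin–fixation model [21]. The standard *fixation function* is Kimura's, $\varphi(s)=s/(1-e^{-s})$ [22]. Another choice is $\varphi(s)=e^s$, for which pairwise landscapes are Mutual Hazard Networks with symmetric interactions.

We say that $a$ *selects for* $b$ when acquiring $a$ increases the selection coefficient of $b$. Temporal asymmetry comes from the values of $F$, for instance when $b$ is harmful alone and beneficial after $a$.

**Snapshots and histories.** A tumor starts from the wild type $o$ and is diagnosed with hazard $h$. The usual convention [3, 6, 7] is $h\equiv1$, an exponential time of diagnosis. We also allow $h$ to depend on the genotype, and on age if ages are recorded. The *history* is the whole timed trajectory up to diagnosis.

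**Why selection removes the ambiguity.** Take two events, $h\equiv1$, and genotype frequencies $p_o,p_a,p_b,p_{ab}$. Let $J$ be the fraction of patients who reach $ab$ through $a$. Every $J\in(0,p_{ab})$ fits the data exactly, with rates

$$\lambda_{o\to a}=\frac{p_a+J}{p_o},\quad \lambda_{a\to ab}=\frac J{p_a},\quad \lambda_{o\to b}=\frac{p_b+p_{ab}-J}{p_o},\quad \lambda_{b\to ab}=\frac{p_{ab}-J}{p_b}.$$

On a landscape, the selection coefficients along the two routes must have the same sum. As $J$ grows, the first sum increases from $-\infty$ and the second decreases to $-\infty$. Exactly one value of $J$ makes them equal.

**Progression patterns.** Epistasis of any order is allowed. A soft AND, OR or XOR pattern is a term of $F$ proportional to a Boolean formula. Hard restrictions correspond to lethal genotypes, with $F=-\infty$. In particular, a timed conjunctive or AND/OR network is a landscape that is additive on the permitted genotypes and lethal elsewhere.

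## 3 Methods

**Assumptions.** We assume that:

1. the rates have the form (2), with $\mu$ and $\varphi$ known;
2. the events that affect selection are observed;
3. the hazard of diagnosis is known.

Neutral rates are routinely estimated from synonymous mutations [23]. A hazard that depends only on age is determined by the recorded ages. Section 4.3 relaxes these assumptions.

**Lifting (step 1).** As in CAPRI, we attach to each genotype the values of Boolean formulas $f_1,\dots,f_K$. Here they serve as a basis for fitness:

$$F_\theta(x)=\sum_k\theta_k\big(f_k(x)-f_k(o)\big),\qquad \|\theta\|_1\le B.$$

In the absence of prior hypotheses, one can use all conjunctions of $d$ literals, so that $K\le(2n)^d$. Every pattern on at most $d$ events is a sum of at most $2^d$ of them.

**Convex fit (steps 2 and 3).** Let $\Phi(s)=\int_0^s\varphi$. The loss of a snapshot $z$ with genotype $x$ is

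$$\ell_F(z)=\sum_{e\text{ leaving }x}\frac{\mu_e}{h(z)}\,\Phi(\Delta_eF)\;-\;F(x).\tag{3}$$

It is convex in $F$ and involves only $x$ and its neighbors. No sum over genotypes or mutation orders is needed. We minimize it by exponentiated gradient [24].

> **Algorithm 1: ISCHIA**
>
> **Input:** snapshots $z_1,\dots,z_m$, formulas $f_1,\dots,f_K$, a radius $B$, and a bound $\Lambda$ on the total substitution rate, divided by $h$, of the landscapes $F_\theta$.
>
> 1. Set $\Gamma=0\in\mathbb R^K$ and $\zeta=(1+\Lambda)^{-1}\sqrt{2\log(2K)/m}$. Lift each snapshot and its neighbors.
> 2. For $i=1,\dots,m$, set $\theta^{(i)}_k=-B\sinh(\zeta\Gamma_k)/\sum_l\cosh(\zeta\Gamma_l)$ for every $k$. Then add to $\Gamma$ the gradient of $\theta\mapsto\ell_{F_\theta}(z_i)$ at $\theta^{(i)}$.
> 3. **Output** the landscape with parameter $\bar\theta=\frac1m\sum_i\theta^{(i)}$.

**Correctness, Stability and Complexity.** The map from landscapes to positive genotype distributions is a bijection, and minimizing the expected loss inverts it (Theorem 1).

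The inverse satisfies (1) (Theorem 2), and the order of the constant cannot be improved (Theorem 3). The parameter $\Lambda$ bounds the total substitution rate divided by $h$, and so it also bounds the expected number of substitutions before diagnosis. The parameter $\kappa$ is the ratio of the largest to the smallest slope of $\log\varphi$ over the selection coefficients involved. It equals 1 for $\varphi(s)=e^s$. For Kimura's function it is at most $2+S$ when no coefficient exceeds $S\ge0$, however deleterious the other mutations are.

The excess loss dominates the Kullback–Leibler divergence between laws of *histories*. Consequently ISCHIA attains expected divergence at most $B(1+\Lambda)\sqrt{2\log(2K)/m}$, using $O(mnK)$ operations and formula evaluations on $\{0,1\}^n$. An accurate minimizer of the empirical loss attains the faster order $K\log m/m$ (Theorem 4). For Kimura's function, $\Lambda$ can be taken to be $1+B$ times the largest total neutral rate divided by $h$, so the bounds are polynomial in the strength of selection.

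## 4 Results and Discussion

### 4.1 The price of a cross-sectional design

Suppose that $m$ patients, followed continuously from the first mutation, suffice to tell two landscapes apart. Then $O(\kappa(1+\Lambda)m)$ snapshots suffice as well (Corollary 1).

More generally, fitting snapshots well within a class of landscapes with bounded $\kappa$ and $\Lambda$ forces a good fit of the histories. The fitted model then predicts simultaneously the probabilities of all events concerning order, routes and waiting times. By Theorem 1, the many-to-many relation reported in [8] is not intrinsic to the data under our assumptions: the full genotype distribution retains the landscape.

### 4.2 Suppes' conditions revisited

For two events and $h\equiv1$, probability raising says that the odds ratio $p_op_{ab}/(p_ap_b)$ exceeds 1. This is not evidence of selectivity, because the unknown age correlates even independent events. The exact criterion is

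$$a\text{ selects for }b\iff\frac{p_o\,p_{ab}}{p_a\,p_b}>1+\frac1{p_o}.$$

It requires no knowledge of $\mu$ or $\varphi$.

CAPRI's rule that the more frequent event comes first is exactly right for two events when $\varphi(s)=e^s$. Under Kimura's function it can give the wrong order, even with equal mutation rates (Proposition 1).

### 4.3 Relaxing the assumptions

Inequality (1) degrades continuously when the model is only approximately true. It also extends to lethal genotypes, at the cost of a further factor $O(1+\Lambda)$ (Corollary 2).

The landscape remains identifiable in three other settings (Proposition 2):

- the time of diagnosis has an unknown law, and a count of passenger mutations is available;
- fitter tumors are diagnosed sooner, according to a known increasing function of fitness;
- clones compete in a Moran population, and the clonal composition is observed.

For $\varphi(s)=e^s$, hidden drivers and mixed subtypes can also be tolerated in a precise sense. With unlimited data, the loss (3) selects the same landscape as maximum likelihood on complete histories would.

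## 5 Conclusions

Under selection, cross-sectional data identify the fitness landscape and the law of tumor histories. They do so at a statistical cost, relative to longitudinal data, that depends on the pace of evolution and the shape of the fixation function, but not on the number of genes.

The results have limits. Every choice of $\mu$ and $\varphi$ fits every positive distribution, so these must come from outside the data unless the landscape is restricted. Effects that do not derive from fitness, such as mutator alleles, must be known and included in $\mu$. The factor $\kappa(1+\Lambda)$ can be large for strong drivers. Genotyping errors are covered only as contamination of a fraction of the patients. We do not know which non-exponential sampling laws preserve identifiability when neither ages nor passengers are recorded. We report no experiments.

## A Models inferred with ISCHIA

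**Definition 1 (Landscape model).** A *mutation graph* is a finite directed graph without loops, with vertex set $\mathcal X$ and a root $o$ from which every vertex is reachable. Each edge has a neutral rate $\mu_e>0$. A *fixation function* is a $C^1$ bijection $\varphi:\mathbb R\to(0,\infty)$ with $0<(\log\varphi)'\le1$. A *landscape* is a function $F:\mathcal X\to\mathbb R$ with $F(o)=0$. It defines the Markov chain $X_t$ with $X_0=o$ and rates (2).

Kimura's function qualifies. Since $1/\varphi(s)=\int_0^1e^{-su}du$, the slope $(\log\varphi)'(s)$ is the mean of the density on $[0,1]$ proportional to $e^{-su}$. It therefore lies in $(0,1)$ and decreases with $s$. For $s>0$,

$$(\log\varphi)'(s)=\frac1s-\frac1{e^s-1}\ge\frac1s-\frac1{s+s^2/2}=\frac1{2+s},\qquad \varphi(s)\le1+s.$$

**Definition 2 (Snapshots and histories).** Diagnosis occurs at a time $T$ with hazard $h(X_t,t)$, where $h$ is continuous in $t$ and bounded below by a positive constant. The *history* is $(T,(X_t)_{t\le T})$, with law $\mathbf P_F$. We consider two designs:

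- *undated:* $h$ does not depend on $t$, and the snapshot is $X_T$;
- *dated:* the snapshot is $(X_T,T)$.

The snapshot law is $p_F$. The graph, $\mu$, $\varphi$ and $h$ are fixed unless stated otherwise.

For a snapshot $z$ with genotype $x$, the sum $\sum_e$ runs over the edges leaving $x$. We put

$$\nu_e(z)=\mu_e/h(z),\qquad r_e(z)=\lambda_e/h(z).$$

In the dated design, $\sum_z$ includes integration over age. Primes denote quantities belonging to a second landscape $F'$. We use $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\pi_t(x)=\Pr(T>t,X_t=x)$. The pair $(X_T,T)$ has density $h(x,t)\pi_t(x)$.

The following two lemmas are standard, and hold for any rates on a finite graph.

**Lemma 1 (Balance).** *For every $f:\mathcal X\to\mathbb R$,*

$$\sum_zp(z)\Big[f(x)-\sum_er_e(z)\,\Delta_ef\Big]=f(o).$$

*Proof.* The forward equation gives

$$\frac d{dt}\sum_x\pi_t(x)f(x)=\sum_x\pi_t(x)\Big[\sum_e\lambda_e\Delta_ef-h(x,t)f(x)\Big].$$

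Integrate over $t\ge0$, and use that $h\pi_t$ is the density of $(X_T,T)$. ∎

**Lemma 2 (Distances between histories).**

$$H^2(\mathbf P,\mathbf P')\le\sum_z\sqrt{p(z)p'(z)}\,\sum_e\big(\sqrt{r_e}-\sqrt{r'_e}\big)^2,$$

$$\mathrm{KL}(\mathbf P\|\mathbf P')=\sum_zp(z)\sum_e\Big(r_e\log\frac{r_e}{r'_e}-r_e+r'_e\Big).$$

*Proof.* The density of an undiagnosed path up to time $t$ is the product of its jump rates times $\exp(-\int_0^t(h+\sum_e\lambda_e))$. Let $w_t(x)$ be the integral, over such paths ending at $x$, of the geometric mean of the two densities. By Cauchy–Schwarz, $w_t\le\sqrt{\pi_t\pi'_t}$.

The function $w_t$ solves a forward equation with jump rates $\sqrt{\lambda_e\lambda'_e}$ and total exit rate $h+\frac12\sum_e(\lambda_e+\lambda'_e)$. Hence

$$\frac d{dt}\sum_xw_t(x)=-\sum_xw_t(x)\Big[h(x,t)+\tfrac12\sum_e\big(\sqrt{\lambda_e}-\sqrt{\lambda'_e}\big)^2\Big].$$

The Hellinger affinity $1-\frac12H^2(\mathbf P,\mathbf P')$ equals $\int\sum_xhw_t\,dt$. Integrating therefore yields

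$$H^2(\mathbf P,\mathbf P')=\int_0^\infty\sum_xw_t(x)\sum_e\big(\sqrt{\lambda_e}-\sqrt{\lambda'_e}\big)^2dt.\tag{4}$$

The bound on $w_t$ gives the first claim in the dated design. In the undated design, $r_e$ does not depend on $t$, and Cauchy–Schwarz in $t$ completes the argument.

For the second claim, the log-likelihood ratio is the sum of $\log(\lambda_e/\lambda'_e)$ over the jumps, minus $\int_0^T\sum_e(\lambda_e-\lambda'_e)\,dt$. The expected number of jumps along an edge $e$ leaving $x$ is $\lambda_e\int\pi_t(x)\,dt$. Taking expectations gives the formula. ∎

## B Theorems

### B.1 Correctness and expressivity

**Theorem 1 (Landscapes correspond to genotype distributions).** *In the undated design, for every positive probability distribution $q$ on $\mathcal X$ there is exactly one landscape $F$ with $p_F=q$. It is the unique minimizer of $\mathcal L(F)=\sum_xq(x)\ell_F(x)$.*

*Proof.* The derivative of $\mathcal L$ at $F$, in a direction $g$ with $g(o)=0$, is

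$$\sum_xq(x)\Big[\sum_er_e\Delta_eg-g(x)\Big].$$

Since $q$ has total mass 1, $F$ is a critical point exactly when $q$ satisfies the equations of Lemma 1 for every $f$. The linear map $f\mapsto f-\sum_er_e\Delta_ef$ is strictly diagonally dominant, hence invertible. Those equations therefore have the single solution $p_F$. Thus $F$ is critical if and only if $p_F=q$.

The function $\Phi$ is strictly convex, and the differences $\Delta_eF$ determine $F$. So $\mathcal L$ is strictly convex and has at most one critical point.

It remains to show that the minimum is attained. For each vertex $y$ with incoming edges, divide the mass $q(y)$ equally among them. Route the share of the edge $(x,y)$ along a directed path from $o$ to $x$, and then along that edge. Let $J_e>0$ be the total mass routed through $e$, counted with multiplicity. Telescoping along the routes gives $\sum_yq(y)F(y)=\sum_{\text{all }e}J_e\Delta_eF$. Hence

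$$\mathcal L(F)=\sum_{e=(x,y)}\Big[q(x)\nu_e\Phi(\Delta_eF)-J_e\Delta_eF\Big].$$

As a function of $\Delta_eF$, each summand has a derivative that increases from $-J_e<0$ to $+\infty$. Each is therefore bounded below and tends to $+\infty$ at both ends of the line. It follows that $\mathcal L$ is coercive and attains its minimum. ∎

### B.2 Stability

**Theorem 2 (Snapshots control histories).** *In either design, let $F,F'$ be landscapes such that $\sum_er_e(z)\le\Lambda$ and $\sum_er'_e(z)\le\Lambda$ for every $z$. Suppose that all their selection coefficients lie in an interval on which $\sigma\le(\log\varphi)'\le\kappa\sigma$, for some $\sigma>0$. Then*

$$H^2(\mathbf P_F,\mathbf P_{F'})\le\tfrac54\,\kappa\,(1+2\Lambda)\,H^2(p_F,p_{F'}).$$

*In particular (1) holds, and $p_F$ determines $F$ in both designs.*

*Proof.* We apply Lemma 1 to reciprocal exponentials of $F-F'$, one for each process. The exponentials may be very large, but they cancel when the two identities are combined by Cauchy–Schwarz.

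*Step 1: two identities.* Put

$$\eta=\frac1{2(1+2\Lambda)},\qquad G=\eta\sigma(F-F'),\qquad u_e=\log\frac{\lambda_e}{\lambda'_e}.$$

By the mean value theorem, $u_e$ equals $\Delta_e(F-F')$ times a number in $[\sigma,\kappa\sigma]$. Hence

$$\Delta_eG=\delta_eu_e\quad\text{for some }\delta_e\in[\eta/\kappa,\eta].$$

This is the only place where the landscape structure is used.

Apply Lemma 1 to $e^{-G}$ under $F$, and to $e^{G}$ under $F'$. Since $G(o)=0$,

$$\sum_zp(z)\,e^{-G(x)}\big(1+A(z)\big)=1=\sum_zp'(z)\,e^{G(x)}\big(1+A'(z)\big),\tag{5}$$

where

$$A=\sum_e\big(r_e-r_e^{1-\delta_e}{r'_e}^{\delta_e}\big),\qquad A'=\sum_e\big(r'_e-{r'_e}^{1-\delta_e}r_e^{\delta_e}\big).$$

*Step 2: a pointwise bound.* Fix $z$ and define

$$Y=\sum_e\delta_e(r_e-r'_e),\qquad W=\sum_e\delta_e\big(\sqrt{r_e}-\sqrt{r'_e}\big)^2.$$

The rate bounds give $|Y|\le\eta\Lambda<1$ and $W\le2\eta\Lambda\le\frac12$. By Cauchy–Schwarz,

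$$Y^2\le W\sum_e\delta_e\big(\sqrt{r_e}+\sqrt{r'_e}\big)^2\le4\eta\Lambda W.$$

The weighted inequality of arithmetic and geometric means gives $A=Y+D$ and $A'=-Y+D'$ with $D,D'\ge0$. In particular, $1+A$ and $1+A'$ are positive. Moreover,

$$D+D'=A+A'=\sum_e2\sqrt{r_er'_e}\,\Big[\cosh\frac{u_e}2-\cosh\frac{(1-2\delta_e)u_e}2\Big].$$

Comparing power series shows that $\cosh(cv)-1\le c^2(\cosh v-1)$ for $|c|\le1$. We also have $2\sqrt{r_er'_e}\,(\cosh\frac{u_e}2-1)=(\sqrt{r_e}-\sqrt{r'_e})^2$. Therefore

$$D+D'\ge\sum_e4\delta_e(1-\delta_e)\big(\sqrt{r_e}-\sqrt{r'_e}\big)^2\ge4(1-\eta)W.$$

Combining these estimates,

$$\begin{aligned}(1+A)(1+A')&\ge1-Y^2+(1-|Y|)(D+D')\\&\ge1+4W\big[(1-\eta\Lambda)(1-\eta)-\eta\Lambda\big]\\&\ge1+4W\big[1-\eta(1+2\Lambda)\big]=1+2W.\end{aligned}$$

By concavity, $\sqrt{1+2W}\ge1+2(\sqrt2-1)W\ge1+\frac45W$ for $0\le W\le\frac12$.

*Step 3: cancellation.* Cauchy–Schwarz applied to the two sums in (5) gives

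$$1\ge\sum_z\sqrt{pp'}\,\sqrt{(1+A)(1+A')}\ge\sum_z\sqrt{pp'}\,\big(1+\tfrac45W\big).$$

Since $\sum_z\sqrt{pp'}=1-\frac12H^2(p,p')$, we obtain $\sum_z\sqrt{pp'}\,W\le\frac58H^2(p,p')$. Lemma 2 and $\delta_e\ge\eta/\kappa$ now give

$$H^2(\mathbf P,\mathbf P')\le\frac\kappa\eta\sum_z\sqrt{pp'}\,W\le\tfrac54\kappa(1+2\Lambda)H^2(p,p').$$

Finally, any two landscapes satisfy the hypotheses for some finite $\kappa$ and $\Lambda$. If their snapshot laws agree, so do their history laws, hence their rates, and hence the landscapes. ∎

**Theorem 3 (Optimality).** *Let $R=H^2(\mathbf P_F,\mathbf P_{F'})/H^2(p_F,p_{F'})$, in the undated design with $h\equiv1$. Under the hypotheses of Theorem 2:*

1. *for every $\varphi$ and $\Lambda>0$, the ratio $R$ can be arbitrarily close to $1+\Lambda$, with $\kappa$ arbitrarily close to 1;*
2. *for every $\kappa\ge1$ and $\Lambda\ge7$, there is a model with $R\ge\kappa(1+\Lambda)/200$.*

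*Proof.* Let $F'\to F$ along a line, and let $v_e$ be the derivative of $\log\lambda_e$ along it. Then $R$ tends to the ratio of the two Fisher informations. By (4), the information in a history is $\sum_{e=(x,y)}p(x)\lambda_ev_e^2$.

For (1), take a single edge of rate $\Lambda$, with $v_e=-1$. The history has information $\Lambda/(1+\Lambda)$. The snapshot is Bernoulli, with information $\Lambda/(1+\Lambda)^2$.

For (2), let $\log\varphi$ have slope 1 on $(-\infty,1]$, slope $1/\kappa$ on $[\frac32,\infty)$, and intermediate slopes between. Take edges $o\to x$, $x\to y$ and $o\to y$, with $F(x)=0.9$ and $F(y)=1.8$. Choose $\mu$ so that the three rates are $c/\kappa$, $c$ and $c$, where $c=(\Lambda-1)/2\ge3$.

Move $F(x)$ at speed 1 and $F(y)$ at speed $1+g$, where $g=1+1/c$. Then $v=(1,\,g,\,(1+g)/\kappa)$. We have

$$p(o)=\frac1{1+c+c/\kappa},\qquad p(x)=p(o)\,\frac{c/\kappa}{1+c}.$$

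Both have logarithmic derivative $-\xi$, where $\xi=p(o)(c/\kappa)(2+g)\le4/\kappa$. Put $q=p(o)+p(x)\le2p(o)\le\frac12$. The snapshot has information $\xi^2q/(1-q)\le64p(o)/\kappa^2$, while the history has at least $p(o)c/\kappa$. The ratio is at least $\kappa c/64\ge\kappa(1+\Lambda)/192$. ∎

In the next two corollaries, $C=\frac52\kappa(1+\Lambda)$, and all landscapes satisfy the hypotheses of Theorem 2 with common constants.

**Corollary 1 (Sample sizes).**

1. *Suppose that a test on $m$ histories distinguishes $F$ from $F'$ with error probabilities summing to at most $\frac12$. Then a test on $\lceil8Cm\log(1/\delta)\rceil$ snapshots does so with error probabilities summing to at most $\delta$.*
2. *If $F$ belongs to a finite class $\mathcal F$, then maximum likelihood on $m$ snapshots returns $\hat F$ with $H^2(\mathbf P_F,\mathbf P_{\hat F})\le2C\log(|\mathcal F|/\delta)/m$, with probability at least $1-\delta$.*

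*Proof.* Total variation is at most $H$, and $H^2$ is subadditive over products. So in (1) we have $H^2(\mathbf P,\mathbf P')\ge1/(4m)$, and therefore $H^2(p,p')\ge1/(4Cm)$. The likelihood-ratio test on $N$ snapshots has total error at most $(1-\frac12H^2(p,p'))^N$, which proves (1).

For (2), a given $F'$ is at least as likely as $F$ with probability at most $\exp(-mH^2(p,p')/2)$. Take a union bound and apply Theorem 2. ∎

**Corollary 2 (Approximate models and lethal genotypes).**

1. *Let $\mathbf P,\mathbf P'$ be any laws of histories, with snapshot laws $p,p'$, lying within Hellinger distance $\varepsilon$ of $\mathbf P_F$ and $\mathbf P_{F'}$ respectively. Then $H(\mathbf P,\mathbf P')\le\sqrt C\,(H(p,p')+4\varepsilon)$.*
2. *Allow $F$ and $F'$ to take the value $-\infty$, with zero rate into such genotypes. Impose the rate bounds only at reachable genotypes, and the slope bound only on edges between genotypes reachable under both. Then*
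$$H^2(\mathbf P_F,\mathbf P_{F'})\le111\,\kappa(1+\Lambda)^2H^2(p_F,p_{F'}).$$

*Proof.* The triangle inequality and data processing give $H(\mathbf P,\mathbf P')\le2\varepsilon+\sqrt C(H(p,p')+2\varepsilon)$. Since $C\ge1$, this proves (1).

For (2), let $U$ be the set of genotypes reachable under both landscapes. Suppress all jumps leaving $U$. This produces two finite landscapes on a common mutation graph. Each can be coupled with its original so that they agree until the original leaves $U$.

By Lemma 1 applied to the indicator of $y\notin U$, the expected number of entries into $y$ is at most $(1+\Lambda)\Pr(X_T=y)$. The two snapshot laws have disjoint supports outside $U$, so $\Pr(X_T\notin U)\le H^2(p_F,p_{F'})$. Each process thus leaves $U$ with probability at most $(1+\Lambda)H^2(p_F,p_{F'})$.

Since $H^2$ is at most twice the total variation, (1) applies with $\varepsilon^2=2(1+\Lambda)H^2(p_F,p_{F'})$. Finally, $\frac52(1+4\sqrt2)^2<111$. ∎

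### B.3 Complexity

**Theorem 4 (Efficient inference).** *In either design, let $f_1,\dots,f_K:\mathcal X\to[0,1]$. Suppose that $\sum_er_e(z)\le\Lambda$ for all $z$ and all $F_\theta$ with $\|\theta\|_1\le B$. Put $L=1+\Lambda$, and let the true landscape be $F_*=F_{\theta^*}$ with $\|\theta^*\|_1\le B$.*

1. *If the snapshots are i.i.d. from a law within total variation $\xi$ of $p_{F_*}$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{KL}(\mathbf P_{F_*}\|\mathbf P_{F_{\bar\theta}})\le BL\sqrt{\frac{2\log(2K)}m}+4BL\xi.$$
*It uses $O(mKn)$ operations and evaluations of $f_k$ and $\varphi$, where $n$ bounds the out-degree of the graph.*

2. *Suppose that $\xi=0$ and that $(\log\varphi)'\ge1/(2+B)$ on $[-B,B]$, as holds for both standard fixation functions. Let $\hat\theta$ minimize the average empirical loss over the ball to within $BL/m$. Then, with probability at least $1-\delta$,*
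$$\mathrm{KL}(\mathbf P_{F_*}\|\mathbf P_{F_{\hat\theta}})\le\frac{181(1+B)L\,\big(K\log(3m)+\log(1/\delta)\big)}m.$$
*Such a $\hat\theta$ can be computed in polynomial time.*

*Proof.* Fix $\theta$ in the ball, and write

$$g=F_\theta-F_*,\qquad s_e=\Delta_eF_\theta,\qquad s^*_e=\Delta_eF_*,\qquad Z_\theta=\ell_{F_\theta}-\ell_{F_*}.$$

Both $s_e$ and $s^*_e$ lie in $[-B,B]$. Directly from (3), $Z_\theta=Z_1+Z_2$, where

$$Z_1=\sum_e\nu_e\int_{s_e^*}^{s_e}\big(\varphi(v)-\varphi(s_e^*)\big)dv\ge0,\qquad Z_2=\sum_er^*_e\Delta_eg-g(x).$$

By Lemma 1, $Z_2$ has mean zero under $p_{F_*}$. The excess loss is therefore $\mathcal E(\theta):=\mathbb EZ_\theta=\mathbb EZ_1$. By Lemma 2,

$$\mathrm{KL}(\mathbf P_{F_*}\|\mathbf P_{F_\theta})=\mathbb E\sum_e\nu_e\int_{s_e^*}^{s_e}\big(\varphi(v)-\varphi(s_e^*)\big)(\log\varphi)'(v)\,dv\le\mathcal E(\theta).\tag{6}$$

The $k$-th partial derivative of the loss is $\sum_er_e\Delta_ef_k-(f_k(x)-f_k(o))$, which has absolute value at most $L$. Hence the loss is $L$-Lipschitz for the $\ell_1$ norm, and $|Z_\theta|\le2BL$.

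*Part 1.* We use the following bound [25, Theorem 2.2]. For $N$ experts with losses in an interval of length $\rho$, exponential weights with rate $\rho^{-1}\sqrt{8\log N/m}$ has regret at most $\rho\sqrt{(m/2)\log N}$ over $m$ rounds.

Algorithm 1 is this method. Its experts are the $2K$ vertices of the ball, their losses are their inner products with the current gradient, and $\rho=2BL$. The point $\theta^*$ is a convex combination of the vertices, and the loss is convex. Hence

$$\sum_iZ_{\theta^{(i)}}(z_i)\le BL\sqrt{2m\log(2K)}.$$

Since $z_i$ is independent of $\theta^{(i)}$, taking expectations and applying Jensen's inequality bounds the excess loss of $\bar\theta$ under the sampling law. Replacing that law by $p_{F_*}$ costs at most $4BL\xi$. Now apply (6). The operation count is immediate from the formula for the gradient.

*Part 2.* We first bound the second moment of $Z_\theta$ by a multiple of its mean. Let $\mathcal D=\mathbb E\sum_er_e^*(\Delta_eg)^2$. Lemma 1 applied to $g^2$ gives

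$$\mathbb Eg^2=2\,\mathbb E\Big[g\sum_er_e^*\Delta_eg\Big]+\mathcal D.$$

Therefore, by Cauchy–Schwarz,

$$\mathbb EZ_2^2=\mathbb E\Big(\sum_er_e^*\Delta_eg\Big)^2+\mathcal D\le L\mathcal D.$$

For $s$ and $s+w$ in $[-B,B]$, the slope assumption gives

$$|\varphi(s+w)-\varphi(s)|\ge\varphi(s)\big(1-e^{-|w|/(2+B)}\big)\ge\frac{\varphi(s)|w|}{2+3B}.$$

Integrating, we get $\mathcal D\le2(2+3B)\mathcal E(\theta)$. Also $0\le Z_1\le4B\Lambda$, so $\mathbb EZ_1^2\le4B\Lambda\,\mathcal E(\theta)$. Altogether,

$$\mathbb EZ_\theta^2\le V\mathcal E(\theta),\qquad V=20(1+B)L.$$

By Bernstein's inequality, the empirical mean of $Z_\theta$ is at most $\mathcal E(\theta)/2$ with probability at most $\exp(-m\mathcal E(\theta)/(9V))$.

Take a $B/m$-net of the ball in the $\ell_1$ norm, with at most $(3m)^K$ points, and set

$$\tau=\frac{9V\big(K\log(3m)+\log(1/\delta)\big)}m.$$

With probability at least $1-\delta$, every net point with $\mathcal E>\tau$ has empirical mean greater than $\tau/2$, which exceeds $2BL/m$. The net point nearest to $\hat\theta$ has empirical mean at most $2BL/m$, so it has $\mathcal E\le\tau$. Thus $\mathcal E(\hat\theta)\le\tau+BL/m$, and (6) gives the claim.

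To compute $\hat\theta$, run the same update with the gradient of the full empirical loss for $\lceil2m^2\log(2K)\rceil$ rounds, with the step size tuned to that number of rounds. The regret bound gives accuracy $BL/m$. ∎

### B.4 Suppes' conditions and other sampling schemes

**Proposition 1 (Two events).** *Consider two irreversible events with $h\equiv1$, each having a neutral rate that does not depend on the other.*

1. *The epistasis $F(ab)-F(a)-F(b)$ has the sign of $p_op_{ab}/(p_ap_b)-1-1/p_o$.*
2. *For $\varphi(s)=e^s$, most double mutants acquired $a$ first if and only if $a$ is more frequent than $b$.*
3. *Statement 2 fails for Kimura's function, even with equal neutral rates.*

*Proof.* Let $\alpha,\beta$ be the rates of $a,b$ in the wild type, and let $\alpha',\beta'$ be their rates after the other event. Both $\alpha'-\alpha$ and $\beta'-\beta$ have the sign of the epistasis. Lemma 1 gives

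$$p_o=\frac1{1+\alpha+\beta},\quad p_a=\frac{p_o\alpha}{1+\beta'},\quad p_b=\frac{p_o\beta}{1+\alpha'},\quad p_{ab}=p_a\beta'+p_b\alpha'.$$

The two terms of $p_{ab}$ are the probabilities of the two orders.

The odds ratio equals $\beta'(1+\alpha')/\beta+\alpha'(1+\beta')/\alpha$. This is increasing in $\alpha'$ and $\beta'$, and at zero epistasis it equals $2+\alpha+\beta=1+1/p_o$. This proves (1).

For $\varphi(s)=e^s$ we have $\alpha\beta'=\beta\alpha'$, so

$$\frac{p_a\beta'}{p_b\alpha'}=\frac{1+\alpha'}{1+\beta'},\qquad\frac{p_a}{p_b}=\frac{\alpha'(1+\alpha')}{\beta'(1+\beta')}.$$

Each ratio exceeds 1 exactly when $\alpha'>\beta'$. This proves (2).

For (3), take a common neutral rate $\mu\to0$ and $(F(a),F(b),F(ab))=(0.9,\,0.5,\,1)/\mu$. Then $(\alpha,\beta,\alpha',\beta')\to(0.9,\,0.5,\,0.5,\,0.1)$. In the limit $p_a/p_b=27/11$, yet $p_a\beta'/(p_b\alpha')=27/55$. ∎

**Proposition 2 (Other sampling schemes).** *In each of the following three settings, the law of the observation determines $F$.*

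1. *The time $T$ is independent of the process and has an unknown law whose support has a finite accumulation point. One observes $X_T$ and a count that, given $T$ and the process, is Poisson with mean $\gamma T$, for a known $\gamma>0$.*
2. *The hazard of diagnosis is $\psi(F(x))$, for a known positive nondecreasing $\psi$. One observes $X_T$.*
3. *A population of $N\ge2$ cells starts at $o$, and $c_x$ denotes the number of cells of genotype $x$. Each cell mutates along $e$ at rate $\mu_e$. The offspring of an $x$-cell replaces a $y$-cell at total rate $c_xc_y\varphi(F(x)-F(y))/N$. One observes $c$ at an independent $\mathrm{Exp}(1)$ time.*

*Moreover, let $\varphi(s)=e^s$ and $h\equiv1$. Let the true process be any process on the graph, Markov or not, that starts at $o$, is independent of $T$, and has a finite expected number of jumps before $T$. Then $\mathbb E\,\ell_F$ differs from the expected negative log-likelihood of the complete history by a constant independent of $F$.*

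*Proof.* (1) The generating function of the count, on the event $X_T=x$, gives the Laplace transform of the measure $\Pr(X_t=x)\Pr(T\in dt)$ on an interval. These measures are therefore determined. Summing over $x$ gives the law of $T$, and then $\Pr(X_t=x)$ is determined on its support. By analyticity it is determined for all $t$. Integrate against $e^{-t}dt$ and apply Theorem 1.

(2) Suppose that $F\ne F'$ give the same $p$. Exchanging them if necessary, the set $U=\{F>F'\}$ is nonempty, and it does not contain $o$. By Lemma 1, in both models $p(U)$ equals the sum of $p(x)r_e$ over edges entering $U$, minus the same sum over edges leaving $U$.

On an entering edge $e=(x,y)$ we have $\Delta_eF>\Delta_eF'$ and $\psi(F(x))\le\psi(F'(x))$, so $r_e>r'_e$. On a leaving edge we likewise have $r_e<r'_e$. At least one edge enters $U$, and $p$ is positive. This is a contradiction.

(3) Suppose that $F$ and $F'$ give the same law of $c$, and put $G=F-F'$. Apply Lemma 1 to the function $\sum_xc_xG(x)$ in both models, and subtract. The mutation terms cancel, leaving

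$$\mathbb E\sum_{x\ne y}c_xc_y\big[\varphi(F(x)-F(y))-\varphi(F'(x)-F'(y))\big]\big(G(x)-G(y)\big)=0.$$

Every term is nonnegative. For each edge $(x,y)$ we have $c_xc_y>0$ with positive probability, which forces $G(x)=G(y)$. Hence $G\equiv0$.

For the last claim, the log-rates of the jumps telescope. Up to terms free of $F$, the negative log-likelihood of a history is therefore

$$-F(X_T)+\int_0^T\sum_e\mu_ee^{\Delta_eF}\,dt.$$

For an independent $\mathrm{Exp}(1)$ time, $\mathbb E\int_0^Tf(X_t)\,dt=\mathbb Ef(X_T)$ for every $f$. Comparing with (3), where now $\Phi(s)=e^s-1$, completes the proof. ∎
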